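# An Algebraicity Obstruction to Finite Gentzen Calculi for Differentiable Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable logics turn specifications into loss functions, and one would like their proof theory to be as good as that of fuzzy logics. Affeldt et al. gave sound hypersequent calculi for several of them, but left open the smooth logic $\mathrm{STL}_\nu$ and Yager logic. We study logics with real constants whose connectives are definable in the real exponential field. A finite calculus has finitely many rule schemata, and may use cut, contexts of any length and auxiliary definable connectives.

We prove that a sound and complete finite calculus forces algebraicity. Near any point where a formula is analytic with non-zero partial derivatives, it becomes an algebraic function after its arguments and value are rescaled. For every $\nu>0$, the conjunction of $\mathrm{STL}_\nu$ fails this test, and every sound finite calculus misses a valid sequent built from variables, negation and binary conjunction. For expansions of Łukasiewicz logic or DL2 by finitely many continuous definable connectives, we obtain an exact criterion: a sound and complete finite calculus exists if and only if one definable rescaling makes all connectives semialgebraic. Yager logic with its t-conorm meets this criterion exactly when its parameter is rational. No conjecture from transcendence theory is used.

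## 1 Introduction

Property-guided training compiles a logical specification into a loss function. The compilation rests on a *differentiable logic*, which reads each connective as a real function. To transform specifications safely, one must know when one loss bounds another. This is the task of a proof calculus.

Affeldt et al. [1] compare differentiable logics along algebraic, analytic and proof-theoretic axes. Their comparison leaves two entries unknown: Gentzen calculi for Yager logic and for the logic $\mathrm{STL}_\nu$ of Varnai and Dimarogonas [23]. The latter gives up associativity in order to be both idempotent and shadow-lifting, and [1] argues that it is therefore unlikely to have a calculus. Soundness alone is easy to achieve, so the substance of the question is completeness.

*Which property of the connectives obstructs a complete calculus?* Once auxiliary connectives are allowed, non-associativity does not, because every semialgebraic logic has a finite complete calculus (Proposition 7.2). Nor does the mere presence of an exponential.

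**Example 1.1.** The soft maximum $\log(e^x+e^y)$ is transcendental. Rescaling truth values by $\exp$ turns it into addition, so its laws are those of addition on the positive reals.

We show that the obstruction is transcendence that no rescaling removes. Our contributions, for logics and calculi definable in the real exponential field, are the following.

1. A sound and complete finite calculus forces every formula to be algebraic up to local rescaling at its regular points (Theorem A).
2. $\mathrm{STL}_\nu$ has no such calculus, even if completeness is required only for constant-free sequents (Theorem B).
3. We determine which finite continuous expansions of Łukasiewicz logic and DL2 have such a calculus (Theorem C). This settles Yager logic (Corollary D).

Sections 2 and 3 fix definitions and background, and Section 4 states the results. Section 5 builds non-standard models of finite calculi. Section 6 derives algebraicity, and Section 7 treats the concrete logics. Sections 8 and 9 discuss related work and what remains open.

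## 2 Preliminary introduction of logics and calculi

*Definable* means first-order definable, with parameters, in $\mathbb R_{\exp}=(\mathbb R,<,+,\cdot,\exp)$. This includes all functions given piecewise by arithmetic, exponentials, logarithms and real powers. An analytic function $A$ is *algebraic* if $\Pi(x,A(x))=0$ for some non-zero real polynomial $\Pi$.

**Definition 2.1 (Logic).** A *logic* consists of an interval $D\subseteq\mathbb R$ with non-empty interior and finitely many connectives. A connective is either a definable map $D^n\to D$ or a *list connective*. The latter has a fixed value on the empty list and is otherwise of the form
$$A(x_1,\dots,x_n)=F\Big(m,M,\sum_i f(x_i,m,M)\Big),\qquad m=\min_i x_i,\quad M=\max_i x_i,\tag{1}$$
where $f:\mathbb R^3\to\mathbb R^d$ and $F:\mathbb R^{2+d}\to D$ are definable.

Formulas are built from variables and a constant for each element of $D$. A sequent $p\vdash q$ holds under a valuation if the value of $p$ is at most that of $q$. A hypersequent $p_1\vdash q_1\mid\dots\mid p_n\vdash q_n$ holds if some component does. It is *valid* if it holds under all valuations.

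We use the following logics, with the semantics of [1].

- **$\mathrm{STL}_\nu$**, for real $\nu>0$, has $D=\mathbb R$ and $\neg x=-x$. With $s_i=(x_i-m)/m$, its conjunction is the list connective
$$\bigwedge(x_1,\dots,x_n)=\frac{\sum_i x_ie^{-\nu s_i}}{\sum_i e^{-\nu s_i}}\ \ (m>0),\qquad m\,\frac{\sum_i e^{(1+\nu)s_i}}{\sum_i e^{\nu s_i}}\ \ (m<0),\qquad 0\ \ (m=0).$$
Disjunction is the De Morgan dual.
- **Łukasiewicz logic** has $D=[0,1]$, $\min$, $\max$, $x\odot y=\max(x+y-1,0)$ and $x\Rightarrow y=\min(1-x+y,1)$.
- **$\mathrm{Yager}_r$**, for $r>0$, has the Łukasiewicz connectives conjugated by $x\mapsto1-(1-x)^r$. It also has the t-conorm $x\oplus y=\min((x^r+y^r)^{1/r},1)$.
- **DL2** [14] has $D=(-\infty,0]$, $\min$, $\max$, $x\odot y=x+y$, $x\oplus y=-xy$ and $x\Rightarrow y=\min(y-x,0)$.

**Definition 2.2 (Finite calculus).** A *finite calculus* for a logic consists of:

1. finitely many auxiliary connectives, as in Definition 2.1;
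2. two real-valued maps $A_L,A_R$ of the form (1), each the identity on one-element lists, so that a sequent of lists $Q\vdash P$ means $A_L(Q)\le A_R(P)$;
3. finitely many hypersequent rule schemata, each with finitely many premises, written with constants and with metavariables for formulas, lists and hypersequents.

List metavariables may occur inside list connectives. A schema without list metavariables may have eigenvariables, which are instantiated by distinct fresh variables. In addition, every true variable-free sequent is an axiom, and false variable-free components may be deleted.

The calculus is *sound* if every rule instance preserves validity. It is *complete* if it derives all valid hypersequents of the original logic.

No subformula property is required. The calculi for Gödel, Łukasiewicz, product and DL2 logic in [1] have this format.

## 3 Mathematical background on the real exponential field

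Besides standard o-minimality, we use the following results. Write $T_{\rm an}$ for the theory of the real field with restricted analytic functions.

**(F1)** $\mathbb R_{\exp}$ is model complete and o-minimal [24], and it has analytic cell decomposition [13].

**(F2)** $\mathbb R_{\rm an,exp}$ is o-minimal, and $T_{\rm an}$ is model complete and polynomially bounded (see [12]). If $k\models T_{\rm an}$, then the Hahn field $k((\tau^{\mathbb Q}))$, with functions extended by Taylor series, is an elementary extension of $k$ (see [4, Fact 2.9]).

**(F3)** Let $K$ be an ordered field and $E:(K,+,<)\to(K^{>0},\cdot,<)$ an isomorphism with $E(x)\ge1+x$. If $(K,E|_{(-1,1)})\equiv(\mathbb R,\exp|_{(-1,1)})$, then $(K,E)\equiv\mathbb R_{\exp}$. This is Ressayre's theorem [20], in the form of [3, Prop. 4.10].

**(F4)** Let $T$ be a complete o-minimal theory extending that of real closed fields. A *tame pair* $(K,k)$ is a proper elementary extension of models of $T$ in which each $x$ in the convex hull of $k$ is infinitesimally close, relative to $k$, to some $\operatorname{st}_k x\in k$. The theory of tame pairs is complete [11]. Every subset of $k^n$ definable in the pair, with parameters, is definable in $k$ [10, §8]. For $T=T_{\rm an}$, a proper convex subring containing an elementary substructure $P$ is the convex hull of some $k\supseteq P$ with $(K,k)$ tame [11].

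**(F5)** Let $(K,\partial)$ be a differential field of characteristic zero with constants $P$. Suppose that $Y_i\ne0$, that $\partial Y_i=Y_i\,\partial z_i$, and that the $z_i$ are $\mathbb Q$-linearly independent modulo $P$. Then the forms $dY_i/Y_i-dz_i\in\Omega_{K/P}$ are $K$-linearly independent.

This is the main step of Ax's proof in [2]. The Lie derivative along $\partial$ kills these forms, so a shortest relation can be taken with coefficients in $P$. By [21, Prop. 4], a non-trivial Laurent monomial in the $Y_i$ is then constant, which contradicts the hypothesis.

**(F6)** An analytic function on an open box that is algebraic in each variable separately is algebraic [7, Ch. IX]. The real statement reduces to the complex one: Baire's theorem bounds the degree on a somewhere dense set of parameters, so the corresponding Wronskian vanishes identically.

## 4 Overview of the approach and main results

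Call a function *regular* at a point if it is analytic near that point and none of its first partial derivatives vanishes there.

**Theorem A (Algebraicity).** *Suppose a logic has a sound and complete finite calculus, in the sense of Definitions 2.1 and 2.2. Let $f$ be computed by a formula and regular at $a$. Then there are analytic local diffeomorphisms $\theta_0,\dots,\theta_n$ of the real line and an algebraic function $A$ such that, near $a$,*
$$\theta_0(f(x_1,\dots,x_n))=A(\theta_1(x_1),\dots,\theta_n(x_n)).\tag{2}$$

**Theorem B (Incompleteness for $\mathrm{STL}_\nu$).** *Let $\nu>0$. Every sound finite calculus for $\mathrm{STL}_\nu$ fails to derive some valid sequent $p\vdash q$ in which $p$ and $q$ are built from variables by negation and binary conjunction.*

**Theorem C (Dichotomy).** *Let $L$ expand Łukasiewicz logic or DL2 by finitely many continuous definable connectives of fixed arity. The following are equivalent.*

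1. *Some sound finite calculus derives all valid sequents of $L$.*
2. *$L$ has a sound and complete finite calculus.*
3. *Conjugation by some definable increasing homeomorphism of $D$ makes all connectives of $L$ semialgebraic.*

*For DL2, the homeomorphism can be taken to be the identity.*

**Corollary D.** *$\mathrm{Yager}_r$, including $\oplus$, has a sound and complete finite calculus if and only if $r$ is rational.*

| Logic | Sound and complete finite calculus |
|---|---|
| Gödel, Łukasiewicz, product, DL2 | yes (Proposition 7.2) |
| $\mathrm{Yager}_r$, $r$ rational | yes (Corollary D) |
| $\mathrm{Yager}_r$, $r$ irrational | no (Corollary D) |
| $\mathrm{STL}_\nu$, $\nu>0$ | no (Theorem B) |

The proof has three parts.

- *Algebraic.* We perturb the exponential of a non-archimedean field at order $N$. A given finite calculus stays sound for large $N$, while a given transcendental function acquires an infinite divided difference.
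- *Analytic.* Formulas add and multiply first derivatives by acting on small displacements. Valid hypersequents can therefore bound the divided differences of one derivative as a function of another. Completeness then forces the two to be algebraically dependent.
- *Proof-theoretic.* For the concrete logics, we compress the resulting hypersequents into single sequents.

## 5 Algebraic models of finite calculi

### 5.1 Perturbed exponentials

Let $H$ be the field of germs at $0^+$ of functions definable in $\mathbb R_{\rm an,exp}$. It is an elementary extension of that structure, and the germ $t$ of the identity is a positive infinitesimal. The derivation $d/dt$ has constant field $\mathbb R$. In $H$, the notation $O(x)$ means bounded by a real multiple of $|x|$.

A *residue* is an additive map $\lambda:H\to\mathbb R$ that vanishes on $\mathbb R$ and on all infinitesimal multiples of $t$. Its values on $\mathbb Q$-linearly independent elements of $\mathbb Rt$ can be prescribed freely. For $N\ge3$ put
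$$E_N(x)=\exp\big(x+\lambda(x)t^N\big),\qquad H_N=(H,<,+,\cdot,E_N).$$

**Proposition 5.1.** *Fix a residue and a first-order formula $\chi(w)$. For all large $N$, every real tuple $w$ satisfies $\chi$ in $H_N$ exactly when it satisfies $\chi$ in $\mathbb R_{\exp}$.*

*Proof.* If $\lambda(x)\neq0$, then $|x|\ge ct$ for some real $c>0$. Hence $x\mapsto x+\lambda(x)t^N$ is an automorphism of the ordered additive group, with inverse $x\mapsto x-\lambda(x)t^N$. The same bound gives $E_N(x)\ge1+x$, since $x-\log(1+x)\ge\min(x^2,1)/4$ for $x>-1$.

Let $(K,E)$ be any non-principal ultraproduct of the $H_N$. The corresponding ultrapower $P$ of $\mathbb R_{\exp}$ is a substructure. It suffices to prove $(K,E)\equiv\mathbb R_{\exp}$. Then $P$ is an elementary substructure by (F1), and an infinite sequence of counterexamples $w_N$ would contradict Łoś's theorem. By (F3), we need only consider $E$ on $(-1,1)$.

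The field $K$ is an ultrapower of $H$. It therefore carries $\exp$, a $T_{\rm an}$-structure, a derivation with constants $P$, and a map $\lambda:K\to P$. We have $E(x)=\exp(x+\varepsilon\lambda(x))$, where $0<\varepsilon<t^n$ for all $n\in\mathbb N$.

Apply (F4) to the ring $\{x:|x|\le t^{-n}\text{ for some }n\in\mathbb N\}$. This gives a tame pair $(K,k)$ with $P\subseteq k$ and with $\varepsilon$ infinitesimal relative to $k$. Since $\lambda$ vanishes on $[-t^2,t^2]$, we have $\lambda(x)=\lambda(\operatorname{st}_kx)$ for $|x|<1$. So it is enough to prove the following statement in $(K,k,\lambda|_k)$.

> $(\dagger)$ For every $\eta$ infinitesimal relative to $k$, the field with the function $\exp(x+\eta\lambda(\operatorname{st}_kx))$ on $(-1,1)$ is elementarily equivalent to $(\mathbb R,\exp|_{(-1,1)})$.

*Step 1: $(\dagger)$ holds in $K'=k((\tau^{\mathbb Q}))$.* Call an element *finite* if it is bounded by an integer. On finite $a\in k$, the maps $\lambda(a)$ and $de^a/e^a-da\in\Omega_{k/P}$ are additive and vanish when $a\in P$. By (F5), applied in $K$, the second map sends a $\mathbb Q$-basis modulo $P$ to a linearly independent set. Hence some $P$-linear derivation $\nabla$ of $k$ satisfies
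$$\nabla e^a=e^a\big(\nabla a+\lambda(a)\big)\qquad\text{for all finite }a\in k.$$

Extend $\nabla$ to $K'$ coefficientwise. Then $\nabla e^x=e^x(\nabla x+\lambda(\operatorname{st}_kx))$ for all finite $x\in K'$, and $\nabla$ kills the values of $\lambda$. Consequently, in $K'[[X]]$,
$$\sum_{n\ge0}\frac{X^n\nabla^ne^x}{n!}=e^x\exp\Big(\sum_{n\ge1}\frac{X^n\nabla^nx}{n!}+X\lambda(\operatorname{st}_kx)\Big).$$
Indeed, both sides have the same constant term and the same logarithmic derivative in $X$.

Put $Sx=\sum_n\eta^n\nabla^nx/n!$. This converges in the valuation topology and defines a ring homomorphism. Since $S-\mathrm{id}$ raises valuations by at least the valuation of $\eta$, the map $S$ is an ordered field automorphism preserving $\operatorname{st}_k$. Substituting $X=\eta$ gives
$$S(e^x)=\exp\big(Sx+\eta\lambda(\operatorname{st}_kSx)\big).$$
Thus $S$ conjugates the ordinary restricted exponential to the perturbed one. Now $(\dagger)$ follows from (F2).

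*Step 2: $(K,k,\lambda|_k)\equiv(K',k,\lambda|_k)$.* Apply (F4) to the elementary diagram of $k$. The two pairs then satisfy the same *pair formulas*, meaning formulas without $\lambda$, at all tuples from $k$.

Call a formula *normal* if it is a string $\mathsf Qc$ of quantifiers over $k$, followed by a Boolean combination $B$ of pair formulas and of equations $\lambda(c_i)=c_j$ between the quantified variables. Treat $\lambda$ as a relation. Atomic formulas, and Boolean combinations of normal formulas, are equivalent to normal ones.

By (F4) and compactness, each pair formula $\psi(x,y,c)$ has a companion $\psi^\circ(c,d)$ such that, for all $x,y$, some tuple $d$ from $k$ makes the two formulas agree on all $c$ from $k$. So $\exists x\,\mathsf Qc\,B(\psi_i(x,y,c))$ is equivalent to
$$\exists d\in k\ \Big[\Big(\exists x\,\forall c\in k\ \bigwedge_i\big(\psi_i(x,y,c)\leftrightarrow\psi_i^\circ(c,d_i)\big)\Big)\wedge\mathsf Qc\,B\big(\psi^\circ_i(c,d_i)\big)\Big].$$
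The first conjunct is a pair formula, so this is again equivalent to a normal formula. Hence every sentence is equivalent, in both structures, to one normal sentence. Normal sentences have the same truth value in both.

Statement $(\dagger)$ is a set of first-order sentences, so it passes from $K'$ to $K$. ∎

For a definable function $f$, we write $\tilde f$ for the interpretation in $H_N$ of a fixed defining formula. Plain $f$ on $H$ refers to the unperturbed exponential.

By Proposition 5.1, any *finitely many* true statements about definable functions hold in $H_N$ for large $N$. Moreover, for large $N$, the function $\tilde f$ agrees with $f$ on real arguments and commutes with standard parts at real points of continuity. The last claim follows by treating the point, $\epsilon$ and $\delta$ as real parameters.

### 5.2 Soundness in the perturbed fields

A rule with list metavariables stands for infinitely many first-order statements. The next lemma reduces them to a single formula with integer parameters.

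**Lemma 5.2.** *Let $f(x,\pi)\in\mathbb R^d$ be definable, with $x\in\mathbb R$. There is $B$ with the following property. For all $\pi$, all positive $w_0,\dots,w_B$ and all $x_0<\dots<x_B$, there are $x_0=y_0\le\dots\le y_B=x_B$, not all distinct, such that*
$$\sum_iw_if(y_i,\pi)=\sum_iw_if(x_i,\pi).$$

*Proof.* By (F1) there is a bound $b$, independent of $\pi$, on two quantities. The first is the number of non-analytic points of $f(\cdot,\pi)$. The second is the number of isolated zeros of any linear combination of $1,x,\dots,x^d$ and the components of $\partial_xf$.

For large $B$, some $b+3$ consecutive points $x_i$ lie in an open interval of analyticity. We move only the inner $b+1$ of these, keeping their weak order between the outer two.

On this interval, choose components $g_1,\dots,g_e$ of $f$ whose derivatives form a basis for the span of the derivatives of all components. Choose a monomial $g_0$ of degree at most $d+1$ whose derivative lies outside that span. The positions preserving $\sum_iw_ig_j(y_i)$ for $j=1,\dots,e$ form a non-empty compact set, and they preserve the whole sum.

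Maximise $\sum_iw_ig_0(y_i)$ on this set. If the maximiser had distinct points, the gradients of these $e+1$ sums would be linearly dependent. A non-trivial combination of $g_0',\dots,g_e'$ would then have $b+1$ zeros. It is a non-zero analytic function, so these zeros are isolated. This contradicts the choice of $b$. ∎

**Proposition 5.3.** *Fix a sound finite calculus and a residue. For all large $N$, every derivable hypersequent holds in $H_N$ under all valuations.*

*Proof.* Variable-free formulas keep their values for large $N$, so it suffices to treat one schema. Substituting constants shows that the schema preserves truth under every assignment of real values, real lists and truth values to its metavariables. If it has no list metavariables, this is one first-order sentence, with any eigenvariables universally quantified in the premises. Proposition 5.1 then applies.

Otherwise, consider all occurrences of list connectives and of $A_L,A_R$ in the schema. Concatenate their summands from (1) into one map $f(x,\pi)$, where $\pi$ contains a separate pair $(m,M)$ for each occurrence. Take $B$ from Lemma 5.2.

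Let $\chi(w)$ say that the schema preserves truth whenever each list consists of $B$ values repeated with multiplicities $w$. Entries of multiplicity zero are ignored. This is a first-order formula, and it is true for all tuples $w$ of natural numbers. For large $N$, all these instances hold in $H_N$, as does Lemma 5.2.

Now take any assignment in $H_N$, and let $\pi$ record the minimum and maximum at each occurrence. Repeated use of Lemma 5.2 replaces each list by one with at most $B$ distinct entries. The length, minimum, maximum and sum of $\tilde f(\cdot,\pi)$ do not change. By induction from the innermost occurrences, every occurrence keeps its value. So the schema preserves truth under this assignment. ∎

### 5.3 Detecting a transcendental function

**Lemma 5.4.** *Let $\Theta$ be definable, analytic and non-algebraic on an open interval. There are a point $\alpha$ of the interval, a residue and a real $c\ne0$ such that, for all large $N$,*
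$$\tilde\Theta(\alpha+t)=\Theta(\alpha+t)+ct^N+O(t^{N+1}),\qquad \tilde\Theta(x)=\Theta(x)\ \text{ whenever }x=\alpha+O(t^2).$$

*Proof.* By (F1), the relation $y=\Theta(x)$ is equivalent to $\exists z\,\xi(x,y,z,e^z)$ for a semialgebraic condition $\xi$ and a tuple $z$. On a subinterval, choose a definable analytic witness $z(x)$. Let $W$ be the real Zariski closure of the curve
$$\gamma(x)=\big(x,\Theta(x),z(x),e^{z(x)}\big).$$
It is irreducible. Write its coordinates as $(x,y,z,Y)$, and put $u_i=\log Y_i-z_i$ near the curve.

Order the indices so that $z_1(x),\dots,z_e(x)$ form a $\mathbb Q$-basis of the $z_i(x)$ modulo constants. An integer relation $\sum n_iz_i=b$ on the curve holds throughout $W$, and so does $\prod Y_i^{n_i}=e^b$. Hence $\sum n_iu_i=0$ on $W$.

Apply (F5) in the field of meromorphic functions on the subinterval. It shows that $du_1,\dots,du_e$ are independent over the function field of $W$. They vanish on $\gamma'$ while $dx$ does not, so $dx,du_1,\dots,du_e$ are independent. The forms $dx,dy$ are also independent, because $\Theta$ is not algebraic.

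The curve meets each proper algebraic subset of $W$ at only countably many parameter values. We can therefore choose $\alpha$ such that:

- $W$ is non-singular at $\gamma(\alpha)$, and both independence statements hold on its tangent space there;
- $\xi$ holds on a neighbourhood of $\gamma(\alpha)$ in $W$;
- $z_1'(\alpha),\dots,z_e'(\alpha)$ are $\mathbb Q$-linearly independent.

The last condition also excludes only countably many points.

Complete $(x,u_1,\dots,u_e)$ by ambient coordinates $w$ to a definable analytic chart of $W$ at $\gamma(\alpha)$. Where $u=0$ we have $Y=e^z$, and so $y=\Theta(x)$. Thus $\partial y/\partial w=0$ at $\gamma(\alpha)$. Since $dy$ is not a multiple of $dx$, we may assume that $c=\partial y/\partial u_1\ne0$ there.

Choose a residue with $\lambda(z_1'(\alpha)t)=1$ and $\lambda(z_i'(\alpha)t)=0$ for $2\le i\le e$. In $W(H)$, start at $\gamma(\alpha+t)$ and change the chart coordinate $u_1$ from $0$ to $t^N$. The resulting point satisfies $\xi$, and
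$$y=\Theta(\alpha+t)+ct^N+O(t^{N+1}),\qquad z_i=z_i(\alpha)+z_i'(\alpha)t+O(t^2).$$
So $u_i=\lambda(z_i)t^N$ for $i\le e$, and hence for all $i$ by the integer relations. This says that $Y_i=E_N(z_i)$. Therefore $y=\tilde\Theta(\alpha+t)$ for large $N$.

If $x=\alpha+O(t^2)$, then $\lambda(z_i(x))=0$ for all $i$. The point $\gamma(x)$ itself then witnesses $\tilde\Theta(x)=\Theta(x)$. ∎

## 6 Analytic properties forced by completeness

### 6.1 Local inequalities

**Definition 6.1.** A *basic map* is either

- the function $f$ of a formula, restricted to an open box on which it is regular; or
- a *partial inverse* of such a map, that is, a local solution of $y=f(x_1,\dots,x_n)$ for one $x_i$, on an open box of the other variables.

For a set $\mathcal B$ of basic maps, a *$\mathcal B$-term* is a composite of its members applied to variables.

We say that $\mathcal B$ *transfers* if the following holds for each finite $\mathcal B_0\subseteq\mathcal B$, each residue and all large $N$. Whenever $\mathcal B_0$-terms satisfy $p\le q$ near a real point $z_0$, we have $\tilde p(z)\le\tilde q(z)$ at every tuple $z$ in $H$ with standard part $z_0$.

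The threshold for $N$ must not depend on $p$ and $q$.

**Lemma 6.2.** *Suppose that, for each residue and all large $N$, every valid hypersequent holds in $H_N$. Then the set of all basic maps transfers.*

*Proof.* Each basic map is strictly monotone in each argument. Given $p\le q$ near $z_0$, introduce variables $e^-,e^+$ for each occurrence $e$ of a subterm. Form the following system of strict inequalities.

- The tuple $z$ lies in an open box around $z_0$ on which $p$ and $q$ are defined and $p\le q$.
- If $e$ is a variable, then $e^-<e<e^+$.
- If $e=g(e_1,\dots,e_n)$, then the $e_i^\pm$ lie in the sides of the box of $g$. Moreover, $e^-$ is below the value of $g$ at the minimising corner of $\prod_i[e_i^-,e_i^+]$, and $e^+$ is above its value at the maximising corner.
- Finally, $q^+<p^-$.

If $g$ is a partial inverse of $f$, we also require $e^\pm$ to lie in the corresponding side of the box of $f$. By monotonicity, comparisons with $g$ then become strict comparisons with $f$. So the negation of the system is a hypersequent.

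A real solution would give $e^-<e(z)<e^+$ by induction, and hence $q(z)<p(z)$. The hypersequent is therefore valid.

Take $N$ large enough that the finitely many continuity, monotonicity and inversion statements for $\mathcal B_0$ hold in $H_N$, and that its maps commute with standard parts. Suppose $\tilde q(z)<\tilde p(z)$, where $z$ has standard part $z_0$. Working from the roots to the leaves, continuity lets us choose $e^\pm$ on either side of $\tilde e(z)$ so that the system holds. This refutes a valid hypersequent in $H_N$, contrary to the hypothesis. ∎

### 6.2 Slopes

Assume for this subsection that $\mathcal B$ transfers. Assume also that it contains a map $f$ of $n\ge2$ variables, together with its partial inverses near a point $a$. Put
$$o=f(a),\qquad \phi_i(x)=f(a_1,\dots,a_{i-1},x,a_{i+1},\dots,a_n),$$
$$x*y=f\big(\phi_1^{-1}x,\ \phi_2^{-1}y,\ a_3,\dots,a_n\big).$$
Let $x/y$ be the local solution $z$ of $z*y=x$. Both operations are $\mathcal B$-terms with parameters $a$, and
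$$x*o=o*x=x,\qquad x/x=o.\tag{3}$$

Work on a small interval $J\ni o$ where $X(v)=\partial_x(x*v)|_{x=o}$ is positive. A *unary term* is a $\mathcal B$-term with all variables but one frozen at real values, mapping a subinterval of $J$ into $J$. For a unary term $g$, put
$$s_g(v)=\partial_x\big(g(x*v)/g(v)\big)\Big|_{x=o}=\frac{g'(v)X(v)}{X(g(v))}.$$
A *slope* is a function $s_g\circ h$, where $g$ and $h$ are unary terms.

**Proposition 6.3.** *Any two slopes on a common interval are algebraically dependent over $\mathbb R$.*

*Proof.* Suppose $\sigma_1,\sigma_2$ are independent slopes. Shrink the interval so that $\sigma_1'\ne0$. Then $\Theta=\sigma_2\circ\sigma_1^{-1}$ is definable, analytic and non-algebraic. Take $\alpha$, $\lambda$ and $c$ from Lemma 5.4, and put $v_*=\sigma_1^{-1}(\alpha)$.

Write $\delta=x-o$. By the definition of slopes and by (3), there are terms $G_1,G_2$ with
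$$G_j(v,x)=o+\sigma_j(v)\delta+O(\delta^2),\qquad x*y=x+y-o+O(|x-o|\,|y-o|).\tag{4}$$
Furthermore,
$$G_1(x*v_*,x)-G_1(v_*,x)=\sigma_1'(v_*)X(v_*)\delta^2+O(\delta^3).$$
Applying $/$ to these two terms in the appropriate order gives a term
$$Q(x)=o+\kappa\delta^2+O(\delta^3),\qquad\kappa>0.\tag{5}$$

Only finitely many basic maps have been used. Fix $N$ large enough for their transfer and for Lemma 5.4. We also require (4), (5), the invertibility of $\sigma_1$ and the identity $\sigma_2=\Theta\circ\sigma_1$ to hold in $H_N$, and these maps to commute with standard parts. Put $\ell=N+1$.

*A true inequality.* For $v_0,\dots,v_\ell$ near $v_*$, let $\alpha_i=\sigma_1(v_i)$ and $\beta_i=\sigma_2(v_i)$. The $\ell$-th divided differences of $\Theta$ are locally bounded. So for some integer $C_1$,
$$\det(1,\alpha_i,\dots,\alpha_i^{\ell-1},\beta_i)_i^2\le C_1\det(1,\alpha_i,\dots,\alpha_i^{\ell})_i^2.\tag{6}$$
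Both sides vanish if two $\alpha_i$ coincide. Rewrite (6) as $\Pi_-\le\Pi_+$, where $\Pi_\pm$ are polynomials in the $\alpha_i,\beta_i$ with natural coefficients.

By (4), composition with $G_1(v_i,\cdot)$ or $G_2(v_i,\cdot)$ multiplies a first-order coefficient by $\alpha_i$ or $\beta_i$. The operation $*$ adds first-order coefficients. We thus obtain terms
$$p_\pm(v_0,\dots,v_\ell,x)=o+\Pi_\pm\,\delta+O(\delta^2).$$
For a large integer $C_2$ and all small $\delta\ge0$, it follows that
$$p_-\le(\cdots((p_+*Q(x))*Q(x))\cdots)*Q(x)\qquad(C_2\text{ factors }Q(x)).\tag{7}$$
Indeed, the right side equals $p_++C_2\kappa\delta^2+O(\delta^3)$. After substituting $Q(x)$ for $x$, the inequality holds for all $x$ near $o$.

The identities (3) persist when the frozen parameters vary, with $o$ read as $f(a)$. All the estimates are locally uniform in these parameters. So the substituted form of (7) is an inequality between $\mathcal B$-terms on a full neighbourhood, and it transfers to $H_N$.

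*Its failure in $H_N$.* Keep the parameters at their real values. Choose the $v_i$ so that $\tilde\sigma_1(v_i)=\alpha+it^2$ for $i<\ell$, and $\tilde\sigma_1(v_\ell)=\alpha+t$. The divided difference of $\Theta$ at these points is finite. By Lemma 5.4, the divided difference of $\tilde\Theta$ differs from it by
$$\frac{ct^N+O(t^{N+1})}{\prod_{i<\ell}(t-it^2)},$$
which is infinite. Hence (6) fails, that is, $\Pi_+-\Pi_-<0$.

The expansions of $p_\pm$ used only (4) and (5), so they remain correct in $H_N$. The right side of the substituted inequality minus its left side is therefore $(\Pi_+-\Pi_-)\delta'+O(\delta'^2)$, where $\delta'=\tilde Q(x)-o$. By (5), we can make $\delta'$ positive and infinitesimal relative to $|\Pi_+-\Pi_-|$. The difference is then negative, a contradiction. ∎

**Corollary 6.4.** *There is an analytic coordinate $\theta$ on an interval $J_0\ni o$ such that $\theta h\theta^{-1}$ is algebraic for every unary term $h$ with domain and values in $J_0$. Moreover, $f$ has the form (2) near $a$.*

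*Proof.* Suppose first that some $s_g$ is non-constant. Choose $v_*$ with $s_g'(v_*)\neq0$, and put $\theta(v)=s_g(v*v_*)$. This is a coordinate near $o$. Both $\theta$ and $\theta\circ h$ are slopes, so Proposition 6.3 applies.

Otherwise, let $\theta$ be a primitive of $1/X$. The derivative of $\theta h\theta^{-1}$ is then the constant $s_h$, so this map is affine.

In either case, consider $f(\phi_1^{-1}x_1,\dots,\phi_n^{-1}x_n)$ near $(o,\dots,o)$. In the coordinate $\theta$ it is separately algebraic, and hence algebraic by (F6). Take $\theta_0=\theta$ and $\theta_i=\theta\circ\phi_i$. ∎

*Proof of Theorem A.* For $n\le1$ the claim is immediate. For $n\ge2$, combine Proposition 5.3, Lemma 6.2 and Corollary 6.4. ∎

## 7 Proof-theoretic properties of concrete logics

### 7.1 Incompleteness for $\mathrm{STL}_\nu$

For $x>0$ and $s=y/x-1$, the binary connectives are
$$x\wedge y=x\Big(1+\frac{s}{1+e^{\nu s}}\Big)\quad(y\ge x),\qquad x\vee y=x\,\frac{1+e^{(1+\nu)s}}{1+e^{\nu s}}\quad(y\le x).$$
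They are symmetric, idempotent and positively homogeneous. Their values lie strictly between distinct positive arguments. Near $(1,1)$ both are $C^1$, with partial derivatives $1/2$ on the diagonal, and
$$(x\vee y)-(x\wedge y)=\frac{1+2\nu}{4x}(x-y)^2+O(|x-y|^3).$$

We can therefore fix a compact interval $I\subset(0,2)$ with $1$ in its interior, and $\kappa>0$, such that:

- **(a)** the partial derivatives of $\wedge$ lie in $[1/4,3/4]$ on $I^2$;
- **(b)** for distinct $x,y\in I$, we have $0<(x\vee y)-(x\wedge y)\le\kappa(x-y)^2$ and $\kappa|x-y|\le1/2$.

Let $\mathcal B$ consist of $\wedge$ on a small open box in $I^2\cap\{x<y\}$ and its two partial inverses. The quadratic gap in (b) lets a single sequent do the work of a hypersequent.

**Lemma 7.1.** *If a sound finite calculus derives all valid sequents built from variables, $\neg$ and binary $\wedge$, then $\mathcal B$ transfers.*

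*Proof.* Fix a residue. Take $N$ large enough for Proposition 5.3 and for the properties above to hold in $H_N$. We also require commutation with standard parts, the inversion identities for $\mathcal B$, and the intermediate value property for the three families
$$v\mapsto v\wedge1,\qquad v\mapsto v\vee1,\qquad v\mapsto\big(y\wedge(1\vee v)\big)-\big(x\wedge(1\wedge v)\big)\qquad(x,y,v>0).$$
These requirements involve only finitely many formulas.

Suppose $p\le q$ near $z_0$, but $\tilde p(z)>\tilde q(z)$ at a point with standard part $z_0$. Then $p(z_0)=q(z_0)$. We construct a valid constant-free sequent that fails in $H_N$.

*Step 1: equations.* Name each subterm by a variable. The relations between these variables are equations $b_i\wedge b_j=b_l$. Let $b_p,b_q$ name $p,q$. Add variables $u,v$ and the equation
$$b_p\wedge(u\wedge v)=b_q\wedge(u\vee v).$$

In $H_N$, set $u=1$. The left side is larger at $v=1$ and smaller at $v=\max I$. So there is a solution with $v>1$, and its standard part is $1$ by (a) and (b). Write $\tilde b$ for the whole solution tuple and $b^0$ for its standard part.

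On a small compact box $Z$ around $b^0$, every real solution has $b_p\le b_q$. By (a) and (b), it then has $u=v$.

*Step 2: one inequality.* To each equation $e=e'$ assign the pair of formulas $(e\wedge e',\,e\vee e')$. Combine these pairs componentwise by binary conjunctions into one pair $(L,U)$. On $Z$ we have $U\ge L$, with equality exactly when all the equations hold.

The functions $U-L$ and $|u-v|$ are continuous and subanalytic on $Z$, and the second vanishes wherever the first does. Łojasiewicz's inequality [5, Thm. 6.4] gives $m$ and $C$ with $(\kappa|u-v|)^m\le C(U-L)$.

Put $(L_0,U_0)=(u,v)$ and $(L_{j+1},U_{j+1})=(L_j\wedge U_j,\,L_j\vee U_j)$. By (b), for $j\ge1$,
$$0\le\kappa(U_j-L_j)\le(\kappa|u-v|)^{2^j}.$$
Since $\kappa|u-v|\le1/2$, a large $j$ gives $U_j-L_j\le(U-L)/3$ on $Z$. By (a), the sequent
$$U_j\wedge L\ \vdash\ L_j\wedge U\tag{8}$$
holds on $Z$. It fails at $\tilde b$, where $L=U$ and $U_j>L_j$.

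*Step 3: confining the variables.* Write $x^\circ=x\vee\neg x$. Its value is $\gamma|x|$ for a real $\gamma\in(0,1)$. By homogeneity, a constant-free formula in one variable acts on $x\ge0$ as multiplication by a real scalar, both in $\mathbb R$ and in $H_N$.

The scalars obtained in $(0,1)$ include $\gamma$, and they are closed under products and under $c\mapsto c\wedge1$. Iterating the latter map gives scalars tending to $1$. Taking their powers shows that the scalars are dense in $(0,1)$.

With a new variable $w$, put
$$h_0(x,w)=(x^\circ\wedge w^\circ)\vee w^\circ,\qquad h_{k+1}(x,w)=h_k(x,w)\wedge w^\circ.$$
If $w=0$, then $h_k=0$. Otherwise $h_k=w^\circ g_k(|x/w|)$, where $g_0(y)=(y\wedge1)\vee1$ and $g_{k+1}=g_k\wedge1$.

The values of $g_0$ lie in $[1/2,1+1/\nu]$. Each further step moves values other than $1$ strictly towards $1$. So $g_k\to1$ uniformly, by Dini's theorem on this compact interval. Also $g_k(1/2)<1<g_k(2)$. By our choice of $N$, every value between $g_k(1/2)$ and $g_k(2)$ is attained in $H_N$, for every $k$.

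Choose $k$ large, and then scalars $c_i$ close to $b_i^0/2$. We can arrange that $2c_ig_k$ takes all its values in the $i$-th side of $Z$, and that $2c_ig_k(1/2)<b_i^0<2c_ig_k(2)$. In (8), replace the $i$-th variable by the formula for $c_ih_k(x_i,w)$.

Under every real valuation, the substituted tuple is a non-negative multiple of a point of $Z$. The new sequent is therefore valid by homogeneity. In $H_N$, taking $w=1$ and suitable $x_i$ gives the tuple $(\gamma/2)\tilde b$, where it fails. This contradicts Proposition 5.3. ∎

*Proof of Theorem B.* Suppose a sound finite calculus derives all the stated sequents. By Lemma 7.1 and Corollary 6.4, $f(x,y)=x\wedge y$ has the form (2) on a box with $0<x<y$.

Put $R=\partial_xf/\partial_yf$, and fix three values $a,b,c$ of $x$. The factor $\theta_2'(y)$ cancels from
$$\frac{R(a,y)}{R(c,y)}\qquad\text{and}\qquad\frac{R(b,y)}{R(c,y)}.\tag{9}$$
Both are therefore algebraic functions of $\theta_2(y)$, so they are algebraically dependent.

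On the other hand, with $s=y/x-1$ and $w=e^{\nu s}$, differentiation gives
$$R=\frac{(1+w)(1+w+s)}{1+(1-\nu s)w}-(1+s).$$
This is a non-constant rational function of $w$ over $\mathbb R(s)$. Choose $a,b,c$ with $\mathbb Q$-linearly independent reciprocals. Then $e^{\nu y/a},e^{\nu y/b},e^{\nu y/c}$ are algebraically independent over $\mathbb R(y)$. Hence so are $R(a,y),R(b,y),R(c,y)$, and so are the two ratios (9). This is a contradiction. ∎

### 7.2 Calculi for semialgebraic logics

The positive direction is a standard consequence of Tarski's theorem. We include it to make the dichotomy self-contained.

**Proposition 7.2.** *A logic whose connectives are semialgebraic and of fixed arity has a sound and complete finite calculus.*

*Proof.* Transport the ring operations of $\mathbb R$ to the interior of $D$ by a semialgebraic increasing bijection. Add them as auxiliary connectives, with a fixed default value when an argument is an endpoint. Finitely many universal sentences say that:

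- $\le$ is a total preorder whose equivalence is a congruence;
- any endpoints in $D$ are extreme, and the remaining elements form an ordered domain;
- each connective has its correct graph, which is quantifier-free definable by Tarski's theorem.

Consider a model of these sentences and of the true variable-free statements. Modulo the congruence, it embeds in the corresponding structure over a real closed extension of $\mathbb R$. So it satisfies all valid hypersequents.

Write the sentences as clauses "$A_1,\dots,A_k$ together imply one of $B_1,\dots,B_l$", with sequents as atoms. For each clause, take the rule from $\mathcal G\mid A_1,\ \dots,\ \mathcal G\mid A_k$ to $\mathcal G\mid B_1\mid\dots\mid B_l$. Add external weakening, contraction and exchange. These rules are sound.

Given an underivable hypersequent, extend its set of components to a maximal set $\Delta$ of sequents with no derivable finite subset. On the term algebra, declare $p\le q$ when $(p\vdash q)\notin\Delta$.

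If all $A_i$ of a clause instance lie outside $\Delta$, maximality makes every $\mathcal G\mid A_i$ derivable for some finite $\mathcal G\subseteq\Delta$. The rule then forces some $B_j$ outside $\Delta$. Variable-free statements are handled in the same way. We obtain a model refuting the hypersequent, which is therefore not valid. ∎

### 7.3 Expansions of Łukasiewicz logic and DL2

*Proof of Theorem C.* Conjugation by a definable increasing homeomorphism carries finite calculi to finite calculi. So Proposition 7.2 shows that statement 3 implies statement 2, which clearly implies statement 1.

Assume statement 1. A hypersequent with components $p_i\vdash q_i$ is equivalent to $\top\vdash\max_i(p_i\Rightarrow q_i)$, where $\top=\max D$. This equivalence also holds in $H_N$ for large $N$. By Proposition 5.3 and Lemma 6.2, the set of all basic maps transfers.

Apply Section 6.2 to $\odot$ at a regular point. Then $x*y=x+y-o$, so $X=1$ and $s_g=g'$. The coordinate $\theta$ of Corollary 6.4 is definable in both cases of its proof. Local translations between interior points of $D$ are basic maps.

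We now construct a homeomorphism $\vartheta$ of $D$.

- For DL2, a translate of $x\oplus x=-x^2$ has a non-constant affine slope. So $\theta$ can be taken affine, and we put $\vartheta=\mathrm{id}$.
- For Łukasiewicz logic, choose $n$ with $[o,o+1/n]\subset J_0$. Normalise $\theta$ affinely so that $\theta(o)=0$ and $\theta(o+1/n)=1/n$. Put
$$\vartheta(k/n+u)=k/n+\theta(o+u)\qquad(0\le k<n,\ 0\le u\le1/n).$$

Away from finitely many points, a formula in one variable, with constants, is either locally constant or regular. Translating its argument and value into $J_0$ and applying Corollary 6.4 shows that its conjugate by $\vartheta$ is piecewise algebraic.

Let $F$ be the conjugate of a connective. It is continuous and definable. By the previous paragraph and (F6), it is algebraic on each open cell of an analytic cell decomposition. By continuity, one non-zero polynomial vanishes on its whole graph.

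Take a cylindrical algebraic decomposition adapted to this polynomial and to the domain. Over each open cell, the zero set is a finite union of disjoint semialgebraic graphs, and $F$ coincides with one of them by connectedness. The graph of $F$ is the closure of the union of these pieces. Hence $F$ is semialgebraic. ∎

*Proof of Corollary D.* For rational $r$, all connectives are semialgebraic, and Proposition 7.2 applies.

Let $r$ be irrational. In the coordinate $y=1-(1-x)^r$, the logic is an expansion of Łukasiewicz logic. Put $c=2^{1/r}$, and let $g(y)$ be the function computed by $x\oplus x$ in this coordinate. For $0<x<c^{-2}$,
$$\sigma_1=g'(y)=c\Big(\frac{1-cx}{1-x}\Big)^{r-1},\qquad\sigma_2=g'(g(y))=c\Big(\frac{1-c^2x}{1-cx}\Big)^{r-1}.$$
After translations, these are slopes on a small interval. A sound and complete finite calculus would make them algebraically dependent there, by Proposition 6.3. By analyticity, the dependence would extend to all of $0<x<c^{-2}$.

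At $x=c^{-2}$, the function $\sigma_1$ is analytic with non-zero derivative. So, as $x$ increases to $c^{-2}$, the function $\sigma_2$ is asymptotic to a positive multiple of $|\sigma_1-\sigma_1(c^{-2})|^{r-1}$. Puiseux's theorem excludes an irrational exponent for an algebraic function. ∎

## 8 Related work

The closest work is that of Affeldt et al. [1], which supplies the logics, the hypersequent setting and the question. Varnai and Dimarogonas [23] showed that associativity, idempotence and shadow-lifting are incompatible. Their theorem restricts the laws that a conjunction can satisfy, whereas Theorem B concerns deriving the laws that it does satisfy.

Analytic calculi for the main fuzzy logics are presented by Metcalfe, Olivetti and Gabbay [18]. Marchioni [17] treats t-norm logics through definability in real closed fields, and Proposition 7.2 follows that approach. Capucci et al. [8] give calculi with real-valued provability, complete for a class of enriched lattices. These fall outside Definition 2.2. Their $p$-sums become ordinary sums after rescaling, so they have the form (2).

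Dahn and Wolter [9] showed that the exponential field axioms together with $E(x)\ge1+x$ do not imply the next Taylor inequality. Kovalyov [15] recalls this result and suggests that the method extends to higher orders. Section 5.1 develops their idea of an exponential that is correct only to finite order, using the tools of Ax, Ressayre, and van den Dries and Lewenberg. Berarducci and Gallinaro [3] axiomatise $\mathbb R_{\exp}$ by an infinite scheme, assuming Schanuel's conjecture. In all these works the field operations belong to the language. A logic in Theorem A need not contain any of them, and the algebraic coordinate has to be recovered from its connectives.

Recovering arithmetic from slopes is an idea from the o-minimal trichotomy theorem of Peterzil and Starchenko [19]. The operation $*$ is the coordinate loop of web geometry [6]. Lemma 5.2 is in the spirit of Timofte's degree principle [22].

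## 9 Conclusions and future work

For logics definable in $\mathbb R_{\exp}$, a sound and complete finite calculus forces formulas to be algebraic up to local rescaling at regular points. This rules out such a calculus for $\mathrm{STL}_\nu$, as suspected in [1], and identifies transcendence as the obstruction. For finite continuous expansions of Łukasiewicz logic and DL2, the corresponding global condition is necessary and sufficient. The ratios (9) give a designer a test that needs only the first derivatives of one binary connective.

**Future work.** Three limits of the results deserve mention.

- Theorem A is local, and we prove a global equivalence only for the two families of Theorem C.
- Definition 2.2 excludes auxiliary connectives that are not definable in $\mathbb R_{\exp}$. It also excludes schemata that combine eigenvariables with list metavariables.
- Infinite but effective calculi are not ruled out. For rational $\nu$, Schanuel's conjecture implies that validity of constant-free $\mathrm{STL}_\nu$ sequents is decidable [16].
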